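\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\nxt}{\mathord{\bigcirc}}
\newcommand{\ev}{\Diamond}
\newcommand{\imp}{\Rightarrow}
\newcommand{\uP}{\mathcal{U}}
\newcommand{\iP}{\mathcal{I}}
\newcommand{\sP}{\mathcal{S}}
\newcommand{\eP}{\mathcal{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Cp}{\mathsf{Copy}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}

\begin{document}
\title{Temporal Resolution and Countable Categoricity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
First-order temporal logic has no complete proof system. Its monodic fragment has one, and loses it once equality is added. We trace both facts to a single property of the information that one moment of time can pass to the next.

We study temporal problems in clausal normal form in which the symbols under the next-time operator, other than constants, obey at every moment a fixed first-order theory $T$ with a finite signature and no finite models. Other symbols and first-order formulae are unrestricted, and temporal clauses may have any number of variables. For decidable $T$ and constant domains, three statements are equivalent: unsatisfiability is recursively enumerable; temporal resolution is complete; $T$ has finitely many completions, each $\aleph_0$-categorical. If $T$ is also complete, the only alternative is $\Pi^1_1$-completeness. For undecidable $T$ the third condition is sufficient but not necessary, yet on problems with ground eventualities resolution is still complete whenever any effective proof system is. Over expanding domains, the exact condition for decidable $T$ is that there be finitely many inequivalent existential formulae in each number of variables. In that semantics we also obtain decidable non-monodic classes.
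\end{abstract}

\section{Introduction}

First-Order Temporal Logic (FOTL) is a natural language for systems whose states are first-order structures, but its valid formulae are not recursively enumerable (r.e.). The best-known remedy is the \emph{monodic} fragment of Hodkinson, Wolter and Zakharyaschev~\cite{HWZ}, in which a temporal operator governs at most one free variable. This fragment is axiomatisable~\cite{WZ}, and Degtyarev, Fisher and Konev~\cite{DFK} gave it a complete resolution calculus. Completeness is fragile, however. It is destroyed by equality or function symbols~\cite{WZ,DFL} and, over constant domains, by very weak forms of counting~\cite{HK,AHKMW}. What is the property that all these extensions lose?

The normal form of~\cite{DFK} suggests how to make this question precise. It separates the symbols that carry information through time, which we call the \emph{state}, from an arbitrary first-order part. The completeness proof then describes each state by a ``categorical'' formula. We keep the separation and drop every restriction on arities, equality and functions. Instead, we require the state to satisfy a first-order theory $T$, with a finite signature and no finite models. The state may change from one model of $T$ to another at every step.

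Our main result, Theorem~\ref{th:main}, determines all decidable $T$ for which such problems have a complete proof system over constant domains. They are the theories with finitely many completions, each $\aleph_0$-categorical. For all of them, the rules of~\cite{DFK} are complete once step clauses may be merged more liberally. For every other decidable $T$, unsatisfiability is $\Pi^0_2$-hard, and it is $\Pi^1_1$-complete if some completion is not $\aleph_0$-categorical. Monodic problems fall on the positive side, as do problems about an evolving dense order, random graph or atomless Boolean algebra. Monodic problems with equality fall on the negative side.

Finiteness of the number of types is a familiar \emph{sufficient} condition in related settings. It underlies automata over data with finitely many orbits~\cite{BKL} and the verification of state-bounded databases~\cite{BCDDM}. Closest to our setting, Ghilardi et al.~\cite{GNRZ} obtain decision procedures for quantifier-free temporal formulae when the rigid subtheory is locally finite and suitably compatible with the rest. Geatti et al.~\cite{GGGW} give a finite memory condition over finite traces. Our positive result allows infinite relations to change, together with arbitrary quantification and eventualities on all tuples. We know of no earlier converse. The converse does use unrestricted first-order formulae, so it does not apply to logics that restrict them, such as the monodic packed fragment~\cite{Hod} or constraint LTL~\cite{DD}.

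The paper is organised as follows. Section~\ref{sec:fotl} fixes the logic and Section~\ref{sec:nf} the normal form. Section~\ref{sec:calc} gives the calculus and states the main theorem, whose two directions are proved in Sections~\ref{sec:compl} and~\ref{sec:incompl}. In Section~\ref{sec:undec} we ask what remains true for undecidable $T$. Section~\ref{sec:exp} gives the exact condition for decidable $T$ over expanding domains, and Section~\ref{sec:dec} derives decidable classes in that semantics. Section~\ref{sec:concl} concludes.

\section{First-Order Temporal Logic}\label{sec:fotl}

Our language is first-order logic with equality, constants and function symbols, together with $\nxt$ (`next'), $\Box$ (`always') and $\ev$ (`sometime'). A \emph{temporal structure} is a sequence $M_0,M_1,\dots$ of first-order structures. Until Section~\ref{sec:exp} they have a common domain. Equality is identity, and assignments to variables do not depend on time. Every non-logical symbol, including every constant, is flexible. The formula $\nxt\phi$ holds at moment $n$ if $\phi$ holds at $n+1$. The formulae $\Box\phi$ and $\ev\phi$ hold at $n$ if $\phi$ holds at every, respectively some, $m\geq n$.

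A theory is \emph{decidable} if its set of consequences is recursive. A complete theory is \emph{$\aleph_0$-categorical} if it has exactly one countably infinite model up to isomorphism. We write $\equiv$ for elementary equivalence.

\begin{definition}[State Theory]
A \emph{state theory} is a consistent first-order theory $T$, in a finite signature $\sigma$, that has no finite models. It is \emph{type-finite} if, for every $k\geq0$, there are only finitely many $\sigma$-formulae $\phi(x_1,\dots,x_k)$ up to equivalence modulo $T$.
\end{definition}

Besides compactness and the L\"owenheim--Skolem theorem, we use three classical results.
\begin{description}
\item[(R)] \emph{Ryll-Nardzewski's theorem} (see~\cite{CK}). A complete state theory is $\aleph_0$-categorical if, and only if, it is type-finite, and this holds if, and only if, it has finitely many $k$-types for every $k$.
\item[(S)] \emph{Recursive saturation}~\cite{BS}. Every countable structure in a finite signature has a countable recursively saturated elementary extension. In such a structure, every finitely satisfiable recursive set of formulae in one variable, with finitely many parameters, is realised.
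\item[(K)] \emph{The Kleene--Craig--Vaught theorem}~\cite{Kle,CV} (see also~\cite[Section~3]{PV}). For every r.e.\ set $\Theta$ of sentences in a finite signature there is a sentence $\alpha$, with additional predicate symbols, such that $\alpha\models\Theta$ and every countably infinite model of $\Theta$ expands to a model of $\alpha$.
\end{description}
By (R), a state theory is type-finite exactly when it has finitely many completions, each $\aleph_0$-categorical. Type-finiteness survives the addition of finitely many constants, since these can be treated as variables. Hence, for countable models of a type-finite theory, $(M,\bar a)\equiv(N,\bar b)$ implies $(M,\bar a)\cong(N,\bar b)$.

\section{Temporal Problems over a State Theory}\label{sec:nf}

Fix a state theory $T$ in the signature $\sigma$. A \emph{state formula} is a first-order formula built from $\sigma$, equality and arbitrary constants. All other non-logical symbols are \emph{local}. The next definition generalises the Divided Separated Normal Form (DSNF) of~\cite{DFK}.

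\begin{definition}[$T$-Problem]
A \emph{$T$-problem} is a quadruple $\Prob=\langle\uP,\iP,\sP,\eP\rangle$ of finite sets, where
\begin{enumerate}
\item the universal part $\uP$ and the initial part $\iP$ consist of first-order sentences;
\item the step part $\sP$ consists of clauses $\phi(\bar x)\imp\nxt L(\bar x)$, where $\phi$ is any first-order formula and $L$ is a state literal;
\item the eventuality part $\eP$ consists of clauses $\ev\lambda(\bar x)$, where $\lambda$ is any first-order formula. Such a clause is \emph{ground} if $\lambda$ is a sentence.
\end{enumerate}
A \emph{model} of $\Prob$ is a temporal structure in which every $M_n$ satisfies $T$ and
\[
\iP\land\Box\,\uP\land\Box\forall\bar x\,\sP\land\Box\forall\bar x\,\eP
\]
holds at moment $0$. We write $\mathrm{Unsat}(T)$ for the set of $T$-problems without a model.
\end{definition}

The \emph{state} of a structure is its reduct to $\sigma$ and the constants of $\Prob$. We write $(M,N)\models\sP$ if $M\models\phi(\bar a)$ implies $N\models L(\bar a)$ for every step clause and every tuple $\bar a$ from $M$. This depends on $N$ only through its state.

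Restricting right-hand sides to literals loses nothing over constant domains. Let $\tau$ consist of $\sigma$ and finitely many constants, and take a new primed copy of each symbol of $\tau$. Let $\Cp_\tau$ consist of the clauses
\[
R'(\bar x)\imp\nxt R(\bar x),\qquad
\lnot R'(\bar x)\imp\nxt\lnot R(\bar x),\qquad
f'(\bar x)=y\imp\nxt(f(\bar x)=y)
\]
for all predicates $R$ and all functions and constants $f$ of $\tau$. Under these clauses, the primed copy $\psi'$ of a $\tau$-formula holds at moment $n$ exactly when $\psi$ holds at $n+1$. So $\uP$ can impose any first-order transition relation. In particular, it can make any part of the state rigid.

\begin{example}\label{ex:monodic}
Take a monodic problem in the DSNF of~\cite{DFK}, and add $x=c\imp\nxt(x=c)$ for each constant $c$. Let $\sigma$ consist of the propositions and unary predicates of its step part. Let $T$ say that every Boolean combination of these unary predicates, including the whole domain, is empty or infinite. This theory is decidable and type-finite. The original problem has no equality or functions, so replacing each element by $\aleph_0$ copies turns any of its models into one that satisfies $T$ at all times. Thus monodic satisfiability is a special case of satisfiability over a type-finite theory.
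\end{example}

\begin{example}
Other type-finite theories are those of dense linear orders without endpoints, of the random graph, of atomless Boolean algebras, and of infinite vector spaces over a fixed finite field. So is the theory of an infinite set with finitely many relations, each containing at most $b$ tuples. The theories of $(\mathbb Z,<)$, of real closed fields, and of an infinite set with an unconstrained unary predicate are not type-finite.
\end{example}

\begin{note}
Nested temporal operators can be removed by renaming, as in~\cite{DFK}. The new predicates that end up under $\nxt$ then belong to the state, and $T$ has to account for them. So our results concern $T$-problems. They do not say that all of FOTL becomes axiomatisable over, for instance, a dense order.
\end{note}

\section{Temporal Resolution}\label{sec:calc}

The calculus of~\cite{DFK} merges step clauses using one layer of quantifiers. We allow any number of layers.

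\begin{definition}[Derived Step Clauses]\label{def:derived}
The \emph{derived step clauses} of $\Prob$ form the least set that contains
\begin{itemize}
\item every clause obtained from a member of $\sP$ by substituting variables for its free variables, and
\item $\ell\imp\nxt\ell$, where $\ell$ is $\true$, $\false$, $x=y$ or $x\neq y$, for variables $x,y$,
\end{itemize}
and that, with $A\imp\nxt B$ and $C\imp\nxt D$, contains
\[
\begin{array}{l@{\qquad}l}
A\land C\imp\nxt(B\land D), & \exists y\,A\imp\nxt\exists y\,B,\\
A\lor C\imp\nxt(B\lor D), & \forall y\,A\imp\nxt\forall y\,B.
\end{array}
\]
\end{definition}
The right-hand side of a derived clause is always a state formula.

\subsubsection*{Inference Rules.}
Below, $\uP$ is the current universal part, to which each conclusion is added, and $A\imp\nxt B$ is a derived step clause.
\begin{itemize}
\item \emph{Step resolution.} If $A$ and $B$ are sentences and $T\cup\uP\models\lnot B$, then
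\[
\frac{A\imp\nxt B}{\lnot A}.
\]
\item \emph{Eventuality resolution.} If $\ev\lambda(\bar x)\in\eP$, the free variables of $A$ and $B$ are among $\bar x$, and $T\cup\uP\models\forall\bar x\,(B\imp A\land\lnot\lambda)$, then
\[
\frac{A\imp\nxt B\qquad\ev\lambda(\bar x)}{\forall\bar x\,\lnot A}.
\]
\item \emph{Termination.} If $T\cup\uP\cup\iP$ is inconsistent, derive $\bot$.
\end{itemize}
A \emph{derivation} is a finite sequence of rule applications. It is a \emph{refutation} if it ends with $\bot$. The calculus is \emph{complete for $T$} if every member of $\mathrm{Unsat}(T)$ has a refutation. By compactness, a refutation uses only finitely many axioms of $T$. If $T$ is recursively axiomatised, the refutable problems form an r.e.\ set.

\begin{example}
Let $T$ be the theory of dense linear orders without endpoints, let $\uP=\iP=\emptyset$, and let
\[
\sP=\{x<y\land y<c\imp\nxt(x<y),\ \ y<c\imp\nxt(y<c)\},\qquad
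\eP=\{\ev\lnot(x<y)\}.
\]
The conjunction of the two step clauses meets the side condition of eventuality resolution. The conclusion is equivalent to $\forall x\forall y\,\lnot(x<y\land y<c)$, which contradicts $T$.
\end{example}

\begin{theorem}[Soundness]\label{th:sound}
A $T$-problem that has a refutation is unsatisfiable.
\end{theorem}
\begin{proof}
Consider a model. By induction on Definition~\ref{def:derived}, every derived clause holds at every moment under every assignment. Suppose that the current universal part holds at every moment.

In step resolution, $B$ is never true, so $A$ is never true. In eventuality resolution, suppose that $A(\bar a)$ holds at $n$. Induction shows that $B(\bar a)$, $A(\bar a)$ and $\lnot\lambda(\bar a)$ hold at all later moments, so $\ev\lambda(\bar a)$ fails at $n+1$. Hence all conclusions hold at every moment. In particular, $M_0$ prevents termination. \qed
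\end{proof}

We now state the main results. The first needs no effectiveness assumption.

\begin{theorem}[Completeness]\label{th:complete}
Over constant domains, temporal resolution is complete for every type-finite state theory.
\end{theorem}

\begin{theorem}[Characterisation]\label{th:main}
Let $T$ be a decidable state theory. Over constant domains, the following are equivalent:
\begin{enumerate}
\item $\mathrm{Unsat}(T)$ is recursively enumerable;
\item temporal resolution is complete for $T$;
\item $T$ has finitely many completions, and each is $\aleph_0$-categorical.
\end{enumerate}
If they fail, $\mathrm{Unsat}(T)$ is $\Pi^0_2$-hard. If some completion of $T$ is not $\aleph_0$-categorical, it is $\Pi^1_1$-complete. Both lower bounds hold for problems with a single eventuality, which is ground.
\end{theorem}

\section{Completeness of Temporal Resolution}\label{sec:compl}

As in~\cite{DFK}, we associate a graph with the problem and show that a vertex from which an eventuality cannot be reached gives rise to an inference. The model is built differently, since tuples overlap and cannot be given independent runs. We serve one tuple at a time, and use categoricity to attach each new step to the part already built.

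Fix a $T$-problem $\Prob$. We assume that $\ev\true\in\eP$. This changes neither the models nor the derivable sentences, because eventuality resolution on $\ev\true$ is step resolution. A \emph{pointed structure} is a pair $(M,\bar a)$, where $\bar a$ is a finite, possibly empty, tuple from $M$.

\begin{definition}[Suitability]
Let $F$ be a set of derived clauses with free variables among $\bar x=x_1,\dots,x_k$. For tuples of length $k$, write $(M,\bar a)\to_F(N,\bar b)$ if $M\models A(\bar a)$ implies $N\models B(\bar b)$ for every clause $A\imp\nxt B$ in $F$. We omit $F$ when it contains all derived clauses in these variables.
\end{definition}
Suitability depends only on the elementary theories of the two pointed structures. Our first lemma is a preservation argument in the style of Lyndon~\cite{Lyn}, carried out by the method of~\cite{BS}.

\begin{lemma}\label{lem:real}
Let $(M_0,\bar a_0)\to(M_1,\bar a_1)\to\cdots$ be a finite or infinite sequence of pointed models of $T$. There are structures $N_0,N_1,\dots$ on one countable domain, and a tuple $\bar a$, such that $(N_i,\bar a)\equiv(M_i,\bar a_i)$ for every $i$ and every consecutive pair satisfies $\sP$.
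\end{lemma}
\begin{proof}
Take a copy of the signature for each $i$, and common new constants for $\bar a$. The lemma asks for a countable model of a first-order theory. This theory contains the theory of $(M_i,\bar a_i)$ in the $i$th copy, and each step clause as a universal implication from the $i$th copy to the next. By compactness and the L\"owenheim--Skolem theorem, we may assume that the sequence is finite and its members are countable. Regard them as the sorts of one structure. By (S), we may assume that this structure is recursively saturated.

Put $M=M_i$ and $N=M_{i+1}$, and suppose that $(M,\bar a)\to(N,\bar b)$ for tuples of some length. We show that they can be extended in both directions. Superscripts indicate the sort in which a formula is read, and $A\imp\nxt B$ ranges over the derived clauses in the variables $\bar x,y$.

\emph{Forth.} Given $a\in M$, consider the recursive set of formulae
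\[
A^M(\bar a,a)\imp B^N(\bar b,y).
\]
In a finite subset, let $A_j\imp\nxt B_j$ be the clauses with $M\models A_j(\bar a,a)$. The clause $\exists y\bigwedge_jA_j\imp\nxt\exists y\bigwedge_jB_j$ is derived, and its left-hand side holds at $\bar a$. So the subset is satisfiable. Any $b$ realising the whole set gives $(M,\bar aa)\to(N,\bar bb)$.

\emph{Back.} Given $b\in N$, consider the formulae
\[
A^M(\bar a,y)\imp B^N(\bar b,b).
\]
In a finite subset, let $A_j\imp\nxt B_j$ be the clauses with $N\not\models B_j(\bar b,b)$. The clause $\forall y\bigvee_jA_j\imp\nxt\forall y\bigvee_jB_j$ is derived, and its right-hand side fails at $\bar b$. So some element of $M$ falsifies all the $A_j(\bar a,y)$, and the subset is satisfiable. Any $a$ realising the whole set gives $(M,\bar aa)\to(N,\bar bb)$.

Start from $\bar a_i$ and $\bar a_{i+1}$, and alternate the two steps so as to exhaust both sorts. The clauses for $=$ and $\neq$ make the resulting correspondence a bijection $f_i\colon M_i\to M_{i+1}$. The instances of the original clauses ensure that $M_i\models\phi(\bar d)$ implies $M_{i+1}\models L(f_i\bar d)$. Identifying the domains along these bijections proves the lemma. \qed
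\end{proof}

Let $\uP^*$ consist of $\uP$ and all conclusions of the two resolution rules in derivations from $\Prob$. Derivations can be concatenated, and each side condition needs only finitely many sentences. Hence $\uP^*$ is closed under the resolution rules with side conditions taken relative to $T\cup\uP^*$.

\begin{definition}[World]
A \emph{world} is a countable model of $T\cup\uP^*$ in the signature of $T$ and $\Prob$.
\end{definition}
If $\Prob$ has no refutation then, by compactness, some world satisfies $\iP$.

\begin{lemma}\label{lem:loop}
Let $\ev\lambda(\bar x)\in\eP$. Let $F$ be a set of derived clauses in the variables $\bar x$ whose right-hand sides fall into finitely many classes modulo $T$. From every pointed world $(M,\bar a)$ with $|\bar a|=|\bar x|$ there is a $\to_F$-path of positive length, through pointed worlds, to one that satisfies $\lambda$.
\end{lemma}
\begin{proof}
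For a pointed world $w$, consider the clauses of $F$ whose left-hand side holds in $w$. Choose one for each class of right-hand sides that occurs, and let $A_w\imp\nxt B_w$ be their conjunction (or $\true\imp\nxt\true$ if there are none). Then $w\models A_w$, and a pointed world $v$ satisfies $B_w$ exactly when $w\to_Fv$. The formulae $B_w$ also fall into finitely many classes modulo $T$.

Suppose that the lemma fails at $w_0$. Let $R$ consist of $w_0$ and all pointed worlds reachable from it. Let $B$ be a finite disjunction of formulae $B_w$, $w\in R$, that represents all their classes. A pointed world satisfying $B$ is reachable from $w_0$ in at least one step. So it satisfies $\lnot\lambda$, and it satisfies $A_w$ for some $w\in R$.

By L\"owenheim--Skolem and compactness, there is therefore a finite $R_0\subseteq R$ with
\[
T\cup\uP^*\models\forall\bar x\Bigl(B\imp\lnot\lambda\land\bigvee_{w\in R_0}A_w\Bigr).
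\]
We may assume that $w_0\in R_0$. Modulo $T$, the formula $\bigvee_{w\in R_0}B_w$ implies $B$. Thus eventuality resolution applies to the derived clause
\[
\bigvee_{w\in R_0}A_w\imp\nxt\bigvee_{w\in R_0}B_w.
\]
Its conclusion belongs to $\uP^*$ and contradicts $w_0\models A_{w_0}$. \qed
\end{proof}

The first two lemmas hold for every state theory. The third uses categoricity.

\begin{lemma}\label{lem:step}
Let $T$ be type-finite, and let $(M,\bar a)\to(N,\bar b)$ be pointed worlds. There are worlds $M^\circ$ and $N^\circ$ on the domain of $M$ such that $M^\circ$ has the same state as $M$ and
\[
(M^\circ,\bar a)\equiv(M,\bar a),\qquad
(N^\circ,\bar a)\equiv(N,\bar b),\qquad
(M^\circ,N^\circ)\models\sP.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:real} gives countable structures $N_0,N_1$ and a tuple $\bar d$ realising this edge. The state of $N_0$ with $\bar d$ is elementarily equivalent to the state of $M$ with $\bar a$. Since $T$ is type-finite, they are isomorphic. Transport both $N_0$ and $N_1$ along such an isomorphism. \qed
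\end{proof}

\begin{proof}[of Theorem~\ref{th:complete}]
Suppose that $\Prob$ has no refutation. Choose a world $M_0\models\iP$, with domain $D$. A \emph{task} consists of an eventuality $\ev\lambda(\bar x)$ and a tuple $\bar a\in D^{|\bar x|}$. List the tasks so that each occurs infinitely often.

We maintain a finite sequence $M_0,\dots,M_n$ of worlds on $D$ in which $M_0\models\iP$ and consecutive pairs satisfy $\sP$. Only the last member may still be changed. Let $(\ev\lambda,\bar a)$ be the next task. Since $T$ is type-finite, Lemma~\ref{lem:loop} applies to the set of all derived clauses in $\bar x$. Applying it twice, we obtain a path
\[
(M_n,\bar a)=w_0\to w_1\to\dots\to w_m\to w_{m+1}
\qquad\text{with } w_m\models\lambda.
\]

Treat its edges in order. When the $j$th edge is reached, starting with $j=0$, the last world $M$ of our sequence has $(M,\bar a)\equiv w_j$. Hence $(M,\bar a)\to w_{j+1}$. Apply Lemma~\ref{lem:step}, replace $M$ by $M^\circ$, and append $N^\circ$. The replacement preserves the state, so the preceding pair still satisfies $\sP$. It also preserves the elementary theory, so $\iP$ still holds at moment $0$.

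After the last edge, the world at moment $n+m$ satisfies $\lambda(\bar a)$ and will never be changed. In the limit, every task is fulfilled at arbitrarily late moments. We have built a model of $\Prob$. \qed
\end{proof}

\section{Necessity of Categoricity}\label{sec:incompl}

We have to exclude every proof system, while knowing nothing about $T$ except that it is decidable and has too many formulae. The first step turns a failure of compactness into a lower bound. A similar use of (K), in which a computation controls how many axioms are imposed, appears in~\cite[Section~4]{PV}.

For a possibly infinite set $\Theta$ of sentences, let $\Prob+\Theta$ be $\Prob$ with $\Theta$ added to its universal part.

\begin{lemma}\label{lem:compact}
Let $T$ be any state theory, $\Prob$ a $T$-problem, and $\Theta$ an r.e.\ set of sentences in a finite signature. Suppose that $\Prob+\Theta$ has no model, but $\Prob+\Theta_0$ has a countable model for every finite $\Theta_0\subseteq\Theta$. Then $\mathrm{Unsat}(T)$ is $\Pi^0_2$-hard, even on problems that differ from $\Prob$ only in the universal part.
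\end{lemma}
\begin{proof}
Let $\theta_i$ be the conjunction of the first $i$ sentences in an enumeration of $\Theta$. Let $W_n$ be the $n$th r.e.\ subset of $\Nat$. Recall that $\{n\mid W_n\text{ is infinite}\}$ is $\Pi^0_2$-complete.

Take new constants $o,e$ and a new unary function symbol $g$. Apply (K), once, to the r.e.\ set
\[
\Xi=\{\,e=g^n(o)\imp\theta_i\mid n\in\Nat,\ i\in W_n\,\},
\]
obtaining a sentence $\alpha$ whose additional symbols are new. Put $\Prob_n=\Prob+\{\alpha,\ e=g^n(o)\}$.

If $W_n$ is infinite, the universal part of $\Prob_n$ implies $\Theta$, so $\Prob_n$ has no model. If $W_n$ is finite, take a countable model of $\Prob+\{\theta_i\mid i\in W_n\}$. At each moment, interpret $o$ and $g$ so that the elements $g^m(o)$ are distinct, and interpret $e$ as $g^n(o)$. Each moment now satisfies $\Xi$, and so expands to a model of $\alpha$. No new symbol occurs in a temporal clause. Hence we have a model of $\Prob_n$. \qed
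\end{proof}

Next we construct such a failure. We order the types of the state lexicographically and ask for a walk from the top to the bottom that skips nothing.

\begin{lemma}\label{lem:walk}
If the state theory $T$ is decidable and not type-finite, then $\mathrm{Unsat}(T)$ is $\Pi^0_2$-hard.
\end{lemma}
\begin{proof}
Add finitely many constants to $\sigma$ to obtain a signature $\tau$ with infinitely many sentences modulo $T$. Let $\psi_0,\psi_1,\dots$ be an effective list of all $\tau$-sentences. For a $\tau$-structure $M$, let $v_s(M)\in\{0,1\}^s$ list the truth values of $\psi_0,\dots,\psi_{s-1}$, with $1$ for true. Put
\[
Y_s=\{v_s(M)\mid M\models T\},\qquad
r_s(M)=\bigl|\{u\in Y_s\mid u<_{\mathrm{lex}}v_s(M)\}\bigr|.
\]
Since $T$ is decidable, $Y_s$ is computable from $s$. The sizes $|Y_s|$ are unbounded. Otherwise models of $T$ would give only finitely many infinite truth sequences, and there would be only finitely many inequivalent $\psi_i$.

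With local propositions $\mathit{start}$ and $\mathit{stop}$, let
\[
\Prob=\langle\emptyset,\{\mathit{start}\},\Cp_\tau,\{\ev\mathit{stop}\}\rangle.
\]
Let $r_s'$ be the value of $r_s$ on the primed copy of $\tau$. Let $\theta_s$ express
\[
(\mathit{start}\imp r_s=|Y_s|-1)\ \land\ (\mathit{stop}\imp r_s=0)\ \land\ r_s'\geq r_s-1.
\]
This is a Boolean combination of $\mathit{start}$, $\mathit{stop}$ and the sentences $\psi_i,\psi_i'$ for $i<s$, and it is computable from $s$. Put $\Theta=\{\theta_s\mid s\in\Nat\}$.

Suppose that $\Prob+\Theta$ has a model, and let $\mathit{stop}$ hold at moment $n$. For every $s$, the value of $r_s$ falls from $|Y_s|-1$ to $0$ in $n$ steps, losing at most one in each. Thus $|Y_s|\leq n+1$ for all $s$, a contradiction.

Now fix $s$ and put $m=|Y_s|-1$. Choose models $M_0,\dots,M_m$ of $T$ on the domain $\Nat$ with $r_s(M_j)=m-j$, and repeat $M_m$ for ever. Interpret the primed symbols by the next state. Let $\mathit{start}$ hold only at $0$, and let $\mathit{stop}$ hold exactly from $m$ onwards. This is a model of $\Prob+\{\theta_s\}$.

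For $t\leq s$, truncation maps $Y_s$ onto $Y_t$ and preserves $\leq_{\mathrm{lex}}$. It therefore preserves the greatest and least elements, and sends adjacent elements to adjacent or equal ones. So the same model satisfies $\theta_t$ at all times. Lemma~\ref{lem:compact} now applies. \qed
\end{proof}

When the state can store a natural number exactly, the lower bound rises.

\begin{lemma}\label{lem:anti}
Let $T$ be a recursively axiomatised state theory, and let $\tau$ extend $\sigma$ by finitely many constants. Suppose that there is a computable sequence $\chi_0,\chi_1,\dots$ of $\tau$-sentences, each consistent with $T$ and no two jointly consistent with $T$. Then $\mathrm{Unsat}(T)$ is $\Pi^1_1$-complete.
\end{lemma}
\begin{proof}
A model can be regarded as one structure in countably many copies of the signature, and any countable elementary substructure is again a model. So satisfiability is $\Sigma^1_1$.

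It is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine has a computation on the blank tape that enters its initial state infinitely often~\cite{Har}. Number effectively all pairs consisting of a machine and one of its configurations. Let $\mathit{succ}(i)$ be the finite set of successors of $i$. Let $G$ be the set of pairs in which the machine is in its initial state. Apply (K) to the sentences
\[
\chi_i\imp\bigvee_{j\in\mathit{succ}(i)}\chi_j'\quad(i\in\Nat),
\qquad\qquad
\chi_i\imp\lnot p\quad(i\notin G),
\]
where $p$ is a local proposition, and call the result $\alpha$.

Consider the problem $\langle\{\alpha\},\{\chi_i\},\Cp_\tau,\{\ev p\}\rangle$. In a model, each moment $n$ satisfies exactly one sentence $\chi_{i_n}$, and $i_0,i_1,\dots$ is a computation from $i$ that visits $G$ infinitely often. Conversely, given such a computation, choose models of $T\cup\{\chi_{i_n}\}$ on $\Nat$. Interpret the primed symbols by the next state, make $p$ true exactly when $i_n\in G$, and expand each moment to a model of $\alpha$. \qed
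\end{proof}

For example, if $T$ only says that the domain is infinite and $\sigma$ has a unary predicate $P$, then $\chi_i$ can say that $P$ has exactly $i$ elements. For $\sigma=\{P\}$ the resulting problems are monodic. This recovers the incompleteness of monodic logic with equality~\cite{WZ}.

\begin{proof}[of Theorem~\ref{th:main}]
By (R), statement 3 says that $T$ is type-finite. So 3 implies 2 by Theorem~\ref{th:complete}. Statement 2 implies 1 by soundness and the enumerability of refutations. If 3 fails, then Lemma~\ref{lem:walk} gives $\Pi^0_2$-hardness, so 1 fails.

Finally, suppose that a completion $T_1$ of $T$ is not $\aleph_0$-categorical. By (R), it has infinitely many $k$-types for some $k$. List the $\sigma$-formulae in $k$ variables as $\phi_0,\phi_1,\dots$, and take two $k$-tuples $\bar c,\bar d$ of new constants. Let $\delta_j$ say that $\bar c$ and $\bar d$ agree on $\phi_0,\dots,\phi_{j-1}$ and disagree on $\phi_j$. These sentences are pairwise incompatible.

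Infinitely many of them are consistent with $T$. Indeed, any two types of $T_1$ are realised in a common model. If all $\delta_j$ with $j\geq s$ were inconsistent with $T$, each $k$-type of $T_1$ would be determined by $\phi_0,\dots,\phi_{s-1}$, and there would be at most $2^s$ of them. Since $T$ is decidable, we can list the consistent $\delta_j$ and apply Lemma~\ref{lem:anti}. Both reductions use just one eventuality, which is ground. \qed
\end{proof}

\section{Undecidable State Theories}\label{sec:undec}

We now drop the decidability of $T$, keeping constant domains. For ground eventualities, any incompleteness of temporal resolution still rules out all other effective proof systems.

\begin{theorem}[Ground Eventuality Problems]\label{th:ground}
Let $T$ be any state theory, and consider the $T$-problems whose eventualities are all ground. Either temporal resolution refutes every unsatisfiable problem of this kind, or their unsatisfiability is $\Pi^0_2$-hard.
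\end{theorem}
\begin{proof}
Let $\Prob=\langle\uP,\iP,\sP,\eP\rangle$ be such a problem with neither a model nor a refutation, and assume as before that $\ev\true\in\eP$. Let $\tau$ consist of $\sigma$ and the constants of $\Prob$. Put $\mathsf Q=\langle\uP,\iP,\Cp_\tau,\eP\rangle$ and
\[
\Theta=\{A\imp B'\mid A\imp\nxt B\text{ is a closed derived clause of }\Prob\}.
\]

A model of $\mathsf Q+\Theta$ yields a sequence $M_0\to M_1\to\cdots$, where suitability refers to $\Prob$ and the tuples are empty. Lemma~\ref{lem:real} turns it into a sequence on one domain that satisfies $\sP$ and has the same elementary theories. Since the eventualities are ground, this is a model of $\Prob$. Hence $\mathsf Q+\Theta$ has no model.

A finite $\Theta_0\subseteq\Theta$ comes from a finite set $F$ of closed derived clauses. Start from a world of $\Prob$ satisfying $\iP$, and apply Lemma~\ref{lem:loop} to the eventualities in cyclic order. We obtain an infinite $\to_F$-path on which each eventuality is fulfilled infinitely often. Place its worlds on the domain $\Nat$ in any way, and interpret the primed symbols by the next state. The result is a countable model of $\mathsf Q+\Theta_0$. Now apply Lemma~\ref{lem:compact}. \qed
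\end{proof}

In contrast, the third condition of Theorem~\ref{th:main} ceases to be necessary. The construction below is in the spirit of Martin and Pour-El~\cite{MP}.

\begin{theorem}[Decidability Is Needed]\label{th:sharp}
There is a recursively axiomatised state theory with $2^{\aleph_0}$ completions for which temporal resolution is complete.
\end{theorem}
\begin{proof}
We use Henson's digraphs~\cite{Hen}; digraphs here are irreflexive and asymmetric. There is a computable sequence $H_0,H_1,\dots$ of finite tournaments of increasing size, none embeddable in another. For every $X\subseteq\Nat$, there is a countably infinite homogeneous digraph $G_X$ whose finite substructures are exactly the finite digraphs omitting all $H_i$ with $i\notin X$. Its theory is $\aleph_0$-categorical.

Let $h_i$ say that $H_i$ embeds. Let $T_0$ contain the digraph axioms and, for each finite digraph $B$ and each substructure $A$ with one vertex fewer, the following axiom: if $h_i$ holds for every $H_i$ embeddable in $B$, then every embedding of $A$ extends to $B$. These axioms are r.e. By the usual back-and-forth argument, their countable models are exactly the $G_X$.

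Identify subsets of $\Nat$ with infinite binary sequences. For a finite binary string $u$, let $h_u$ be the conjunction of the sentences $h_i$ with $u_i=1$ and $\lnot h_i$ with $u_i=0$. For a finite set $Z$ of strings, put $T[Z]=T_0\cup\{\bigvee_{u\in Z}h_u\}$.

A \emph{tree} is a map $t$ from binary strings to binary strings such that $t(\eta0)$ and $t(\eta1)$ are incomparable extensions of $t(\eta)$. Its \emph{branches} are the unions of the values of $t$ along infinite binary sequences. They form a closed set of size $2^{\aleph_0}$.

List all problems over the signature of digraphs as $\Prob_0,\Prob_1,\dots$. We compute trees $t_0,t_1,\dots$, starting with the identity. At stage $s$, look for the least $e\leq s$ that has not yet acted and has the following property. The strings $\eta$ of length $e$ have extensions $\eta^*$ of length at most $s$ for which a fixed exhaustive search finds, within $s$ steps, a refutation of $\Prob_e$ over $T[\{t_s(\eta^*)\mid|\eta|=e\}]$. If there is such an $e$, it \emph{acts}: we put
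\[
t_{s+1}(\eta\zeta)=t_s(\eta^*\zeta)\qquad(|\eta|=e)
\]
and leave the values on shorter strings unchanged. Otherwise $t_{s+1}=t_s$.

Each index acts at most once, and the value at $\eta$ changes only when some $e\leq|\eta|$ acts. So the trees converge pointwise to a tree $t$. Their sets of branches are closed and decreasing, so every branch of $t$ is a branch of every $t_s$. Let
\[
T=\bigcup_{s,n\in\Nat}T[\{t_s(\eta)\mid|\eta|=n\}].
\]
This theory has an r.e., and hence a recursive, axiomatisation. For every branch $X$ of $t$ we have $G_X\models T$. So $T$ has $2^{\aleph_0}$ completions.

If $e$ acts, then $\Prob_e$ has a refutation over $T$. It remains to show that $e$ acts whenever $\Prob_e\in\mathrm{Unsat}(T)$. Put $Z_m=\{t(\eta0^m)\mid|\eta|=e\}$ and $T_e^*=\bigcup_mT[Z_m]$. This theory has exactly $2^e$ completions. Each is $\aleph_0$-categorical and extends $T$. Hence $\Prob_e$ is unsatisfiable over $T_e^*$, and Theorem~\ref{th:complete} gives a refutation over $T_e^*$.

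The theories $T[Z_m]$ grow stronger with $m$, so this is a refutation over one of them. For that $m$ and all large $s$, we have $t_s(\eta0^m)=t(\eta0^m)$ whenever $|\eta|=e$, the search succeeds within $s$ steps, and no smaller index acts. Therefore $e$ acts. \qed
\end{proof}

\section{Semantics with Expanding Domains}\label{sec:exp}

Now let $M_n$ have its own domain $D_n$, with $D_n\subseteq D_{n+1}$. Quantifiers at moment $n$ range over $D_n$, and each $M_n$ still satisfies $T$. Following~\cite{DFK}, we remove universal quantification from the closure operations of Definition~\ref{def:derived} and keep the inference rules. The proof of Theorem~\ref{th:sound} is unaffected. Right-hand sides of derived clauses are now equivalent to existential state formulae.

\begin{definition}[Existential Finiteness]
A state theory $T$ is \emph{existentially finite} if, for every $k\geq0$, there are only finitely many existential $\sigma$-formulae $\phi(x_1,\dots,x_k)$ up to equivalence modulo $T$.
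\end{definition}

\begin{theorem}[Characterisation for Expanding Domains]\label{th:exp}
Let $T$ be a decidable state theory. Over expanding domains, the following are equivalent:
\begin{enumerate}
\item the unsatisfiable $T$-problems are recursively enumerable;
\item the modified calculus is complete for $T$;
\item $T$ is existentially finite.
\end{enumerate}
If they fail, unsatisfiability is $\Pi^0_2$-hard. The implication from 3 to 2 holds for every state theory.
\end{theorem}
\begin{proof}
As before, 2 implies 1. Assume 3, and define suitability and worlds using the modified calculus. Lemma~\ref{lem:loop} uses only conjunction and disjunction of clauses, so it applies to the set of all derived clauses in $\bar x$.

We need a replacement for Lemma~\ref{lem:step}. Let $(M,\bar a)\to(N,\bar b)$ be pointed worlds. The tuples $\bar a$ and $\bar b$ have the same pattern of equalities. Name the elements of $M$ by new constants, and consider the theory consisting of
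\begin{itemize}
\item the sentences $\psi(\bar a)$ such that $N\models\psi(\bar b)$;
\item the sentences $d\neq e$, for distinct $d,e\in M$;
\item the sentences $L(\bar d)$ such that $\phi\imp\nxt L$ is in $\sP$ and $M\models\phi(\bar d)$.
\end{itemize}
Finitely many sentences of the last two kinds are right-hand sides of derived clauses whose left-hand sides hold in $M$. Conjoin these clauses and quantify existentially the elements outside $\bar a$. The resulting clause has its left-hand side true at $\bar a$, so its right-hand side holds in $N$ at $\bar b$. The theory is therefore consistent.

A countable model of it gives a world $N^\circ$ whose domain contains that of $M$, with $(N^\circ,\bar a)\equiv(N,\bar b)$ and $(M,N^\circ)\models\sP$. The proof of Theorem~\ref{th:complete} now goes through with $M^\circ=M$. Each step adds at most countably many elements, and we dovetail their tasks with the existing ones so that each is treated infinitely often. This proves 2.

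Suppose that 3 fails. Repeat the proof of Lemma~\ref{lem:walk}, listing only the existential $\tau$-sentences. Under $\Cp_\tau$, the primed structure at moment $n$ is a substructure of the $\tau$-reduct of $M_{n+1}$. Passing to an extension can only turn entries of $v_s$ from $0$ to $1$, so it cannot decrease $r_s$. Thus $\theta_s$ still enforces $r_s(M_{n+1})\geq r_s(M_n)-1$, and $\Prob+\Theta$ has no model. The constant domain models of its finite parts are also expanding domain models. Finally, the proof of Lemma~\ref{lem:compact} treats each moment separately and so remains valid. \qed
\end{proof}

The two characterisations differ.

\begin{example}
Let $\sigma=\{E,P\}$. Let $T$ say that $E$ is an equivalence relation whose classes are infinite and of two kinds. A \emph{pure} class is contained in $P$. A \emph{mixed} class has infinitely many elements both inside and outside $P$. Let $T$ also say that there are infinitely many mixed classes.

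The sentences ``there are exactly $i$ pure classes'' satisfy the hypothesis of Lemma~\ref{lem:anti}. So unsatisfiability over constant domains is $\Pi^1_1$-complete.

Now take two countable pointed models whose tuples have the same quantifier-free type and agree on which entries lie in mixed classes. Each embeds in the other: match the classes meeting the tuples, and send all other classes into distinct unused mixed classes. Hence $T$ is existentially finite, and temporal resolution is complete for it over expanding domains.
\end{example}

\section{Decidable Non-Monodic Classes}\label{sec:dec}

Since $\uP$ may contain any first-order sentence, decidability requires a restriction on the first-order parts. We give one that, over expanding domains, permits equality and temporal clauses of any arity.

Let $\mathfrak B$ be a countably infinite structure in a finite relational signature $\sigma$. We assume that it is ordered, homogeneous, finitely bounded and Ramsey, in the sense of~\cite{BPT}. That is:
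\begin{itemize}
\item one of its relations is a linear order;
\item every isomorphism between finite substructures extends to an automorphism;
\item the finite structures that embed in $\mathfrak B$ are described by finitely many forbidden substructures;
\item for all finite substructures $A$ and $C$, every finite colouring of the copies of $A$ in $\mathfrak B$ is constant on the copies inside some copy of $C$.
\end{itemize}
Examples are $(\mathbb Q,<)$, the ordered random graph, and the generic partial order with a linear extension~\cite{BPT}. The theory $T$ of $\mathfrak B$ is decidable and $\aleph_0$-categorical, and has quantifier elimination. Every countable structure omitting the forbidden substructures embeds in $\mathfrak B$.

We use the following fact~\cite[Proposition~10 and the proof of Lemma~8]{BPT}. Take a finite tuple $\bar c$, a finite set $X$, and finitely many further relations on $\mathfrak B$. Then there is an automorphism $g$ of $\mathfrak B$ fixing $\bar c$ such that, for tuples from $g(X)$, membership in each further relation depends only on the type of the tuple over $\bar c$ in $\mathfrak B$. The next lemma adapts the decision method of that paper.

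\begin{lemma}\label{lem:bs}
It is decidable whether an $\exists^*\forall^*$-sentence, with arbitrary additional predicates and constants but no other function symbols, is consistent with $T$.
\end{lemma}
\begin{proof}
Replace the existential variables by constants. Let $\bar c$ list all the constants, and let $m$ bound both the number of variables and the arities. If the sentence is consistent with $T$, it holds in an expansion of $\mathfrak B$. Choose a finite $X$ that contains $\bar c$ and realises all $m$-types over $\bar c$, and take $g$ as above.

On $g(X)$, each additional predicate is given by a set of types over $\bar c$. Redefine it on all of $\mathfrak B$ by the same set of types. Every $m$-tuple has the type of a tuple from $g(X)$, so the sentence remains true. Thus we need only consider additional predicates with quantifier-free definitions over $\bar c$. There are finitely many choices of definitions. Substituting each one and quantifying $\bar c$ existentially leaves a $\sigma$-sentence, which we test in $T$. \qed
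\end{proof}

\begin{theorem}[Decidability]
Let $T$ be the theory of a structure $\mathfrak B$ as above. Satisfiability over expanding domains is decidable for $T$-problems in which
\begin{itemize}
\item there are no function symbols other than constants;
\item the formulae in $\uP$ and $\iP$, and those under $\ev$, have the form $\exists^*\forall^*$;
\item the left-hand sides of step clauses are existential.
\end{itemize}
\end{theorem}
\begin{proof}
Assume that $\ev\true\in\eP$. A \emph{$k$-colour} is a complete quantifier-free type of $k$ variables, in $\sigma$ and the constants of the problem, that is consistent with $T$. We identify it with a conjunction of literals. There are finitely many $k$-colours, they can be listed, and each lies over a unique $0$-colour. A colour determines a countable pointed state up to isomorphism.

For an $\exists^*\forall^*$-formula $\mu(\bar x)$ and a colour $q(\bar x)$, write $\mu\leadsto q$ if the following exist: a countable $M\models T\cup\uP$, a tuple $\bar a$ with $M\models\mu(\bar a)$, and a countable state $N\models T$ whose domain contains that of $M$, such that $(M,N)\models\sP$ and $N\models q(\bar a)$.

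This relation is decidable. Only the restriction of $N$ to the domain of $M$ and the values of the constants in $N$ matters. That restriction can be any structure omitting the forbidden substructures, which is a universal condition. Describe it by primed symbols. Guess which constants take values outside $M$ and which of these values coincide. Treat atoms involving these finitely many extra points as atoms of smaller arity, and instantiate the universal condition with the extra points in all possible ways. The step clauses become universal sentences. So each guess gives an instance of Lemma~\ref{lem:bs}.

We claim that the problem is satisfiable exactly when there is a set $\mathcal C$ of $0$-colours such that
\begin{enumerate}
\item $\iP\leadsto C$ for some $C\in\mathcal C$;
\item for every $\ev\lambda(\bar x)\in\eP$ and every colour $p_0(\bar x)$ over $\mathcal C$, there are $m\geq0$ and colours $p_1,\dots,p_{m+1}$ over $\mathcal C$ with
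\[
p_0\leadsto p_1\leadsto\dots\leadsto p_m
\qquad\text{and}\qquad
p_m\land\lambda\leadsto p_{m+1}.
\]
\end{enumerate}
This is a decidable condition on finite graphs.

Given a model, which we may take to be countable, let $\mathcal C$ contain the $0$-colours of its moments. Every colour over $\mathcal C$ is realised by a tuple at some moment. Following this tuple until it satisfies $\lambda$, and one step further, gives the required sequence.

Conversely, start from a witness to condition 1, and serve all tasks infinitely often as in the proof of Theorem~\ref{th:exp}. For a task $(\ev\lambda,\bar a)$, apply condition 2 to the colour of $\bar a$ in the last state built. For each edge in turn, the pointed state at the start of its witness is isomorphic to the last state with $\bar a$. Transport the witness along this isomorphism, using fresh elements for the larger domain. This interprets the local symbols at the last moment and supplies the next state, whose $0$-colour is again in $\mathcal C$. The limit is a model. \qed
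\end{proof}

\section{Conclusions}\label{sec:concl}

For temporal problems over a decidable state theory, the existence of a complete proof system is a model-theoretic property of that theory. It is type-finiteness over constant domains and existential finiteness over expanding domains. In both cases, if any effective calculus is complete then temporal resolution is. Monodicity without equality is one way of securing this property.

Three questions remain open. The first is the exact degree of $\mathrm{Unsat}(T)$ when a decidable $T$ has infinitely many completions, all $\aleph_0$-categorical, and Lemma~\ref{lem:anti} does not apply. The second is whether Theorem~\ref{th:ground} extends to non-ground eventualities. The third is whether the classes of Section~\ref{sec:dec} are decidable over constant domains.

\begin{thebibliography}{99}
\bibitem{AHKMW} A.~Artale, C.~Hampson, R.~Kontchakov, A.~Mazzullo, F.~Wolter. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165, 2025.
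\bibitem{BCDDM} B.~Bagheri Hariri, D.~Calvanese, G.~De~Giacomo, A.~Deutsch, M.~Montali. Verification of relational data-centric dynamic systems with external services. In \emph{Proc.\ PODS}, 2013.
\bibitem{BS} J.~Barwise, J.~Schlipf. An introduction to recursively saturated and resplendent models. \emph{J.\ Symbolic Logic} 41, 1976.
\bibitem{BPT} M.~Bodirsky, M.~Pinsker, T.~Tsankov. Decidability of definability. \emph{J.\ Symbolic Logic} 78, 2013. Numbering as in arXiv:1012.2381.
\bibitem{BKL} M.~Boja\'nczyk, B.~Klin, S.~Lasota. Automata theory in nominal sets. \emph{Logical Methods in Computer Science} 10(3), 2014.
\bibitem{CK} C.~C.~Chang, H.~J.~Keisler. \emph{Model Theory}. Third edition, North-Holland, 1990.
\bibitem{CV} W.~Craig, R.~L.~Vaught. Finite axiomatizability using additional predicates. \emph{J.\ Symbolic Logic} 23, 1958.
\bibitem{DFK} A.~Degtyarev, M.~Fisher, B.~Konev. Monodic temporal resolution. arXiv:cs/0306041, 2003; \emph{ACM Trans.\ Computational Logic} 7, 2006.
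\bibitem{DFL} A.~Degtyarev, M.~Fisher, A.~Lisitsa. Equality and monodic first-order temporal logic. \emph{Studia Logica} 72, 2002.
\bibitem{DD} S.~Demri, D.~D'Souza. An automata-theoretic approach to constraint LTL. \emph{Information and Computation} 205, 2007.
\bibitem{GGGW} L.~Geatti, A.~Gianola, N.~Gigante, S.~Winkler. Decidable fragments of LTL$_f$ modulo theories. In \emph{Proc.\ ECAI}, 2023. arXiv:2307.16840.
\bibitem{GNRZ} S.~Ghilardi, E.~Nicolini, S.~Ranise, D.~Zucchelli. Combination methods for satisfiability and model-checking of infinite-state systems. In \emph{Proc.\ CADE}, 2007.
\bibitem{HK} C.~Hampson, A.~Kurucz. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. \emph{ACM Trans.\ Computational Logic} 16, 2015.
\bibitem{Har} D.~Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. \emph{J.\ ACM} 33, 1986.
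\bibitem{Hen} C.~W.~Henson. Countable homogeneous relational structures and $\aleph_0$-categorical theories. \emph{J.\ Symbolic Logic} 37, 1972.
\bibitem{Hod} I.~Hodkinson. Monodic packed fragment with equality is decidable. \emph{Studia Logica} 72, 2002.
\bibitem{HWZ} I.~Hodkinson, F.~Wolter, M.~Zakharyaschev. Decidable fragments of first-order temporal logics. \emph{Ann.\ Pure Appl.\ Logic} 106, 2000.
\bibitem{Kle} S.~C.~Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. \emph{Mem.\ Amer.\ Math.\ Soc.} 10, 1952.
\bibitem{Lyn} R.~C.~Lyndon. Properties preserved under homomorphism. \emph{Pacific J.\ Math.} 9, 1959.
\bibitem{MP} D.~A.~Martin, M.~B.~Pour-El. Axiomatizable theories with few axiomatizable extensions. \emph{J.\ Symbolic Logic} 35, 1970.
\bibitem{PV} F.~Pakhomov, A.~Visser. On a question of Krajewski's. \emph{J.\ Symbolic Logic} 84, 2019. arXiv:1712.01713.
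\bibitem{WZ} F.~Wolter, M.~Zakharyaschev. Axiomatizing the monodic fragment of first-order temporal logic. \emph{Ann.\ Pure Appl.\ Logic} 118, 2002.
\end{thebibliography}
\end{document}
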